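\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\one}{\mathbf 1}

\title{A forward algorithm for Markov zero-sum stopping games\\ with ordered private types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le's forward algorithm solves a discounted zero-sum stopping game on a continuous-time Markov chain with finite state space $E$, when both players know the payoffs, through at most $|E|^2$ linear systems. We extend this result to games in which the payoffs depend on one of $K$ types, known only to the minimizing player. The types are assumed to be ordered: the penalty for stopping decreases with the type, and the differences of consecutive upper payoffs are excessive. This covers a private cancellation fee, and an opponent who may be absent. Our algorithm finds the exact value and an exact Nash equilibrium, in which both players may have to randomize, after at most $K(2|E|+1)$ linear systems. The complete-information theorem is the case $K=1$. The order assumption cannot simply be removed. Without it, a game with two states, two types and rational data can have an irrational value, and computing the value is \#P-hard when $K$ is part of the input.
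\end{abstract}

\section{Introduction}

Let $X=(X_t)_{t\ge0}$ be a right-continuous Markov chain on a set $E$ with $n$ elements, with generator $\Q=(Q(x,y))_{x,y\in E}$, and let $\beta>0$. A type $k\in\{1,\dots,K\}$ is drawn independently of $X$, with probabilities $p_k>0$. It selects two functions $\psi_k\le\phi_k$ on $E$. If the sup-player stops at $\tau$ and the inf-player at $\gamma$, the expected payment to the sup-player under type $k$ is
\[
R^k_x(\tau,\gamma):=\E_x\big[e^{-\beta\tau}\psi_k(X_\tau)\one_{\tau\le\gamma}+e^{-\beta\gamma}\phi_k(X_\gamma)\one_{\tau>\gamma}\big].
\]
Terms evaluated at an infinite time are zero. Both players observe $X$ and know the data, but only the inf-player is told $k$. A strategy of the sup-player is thus one randomized stopping time $\tau$, and a strategy of the inf-player is a family $\gamma=(\gamma_1,\dots,\gamma_K)$ of such times. The payoff of the game is
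\[
R_x(\tau,\gamma):=\sum_{k=1}^Kp_kR_x^k(\tau,\gamma_k).
\]
A pair $(\tau^*,\gamma^*)$ is a Nash equilibrium (NE) if $R_x(\tau,\gamma^*)\le R_x(\tau^*,\gamma^*)\le R_x(\tau^*,\gamma)$ for all strategies $\tau,\gamma$. The middle term is then the value $V(x)$.

For $K=1$ and nonnegative payoffs, Le \cite[Theorem 3.11]{Le} gives a forward algorithm that ends with $V$ and with a NE made of two hitting times. It solves at most $n^2$ linear systems, and it builds on the one-player algorithms of Irle \cite{Irle} and Miclo \& Villeneuve \cite{MV}. That case is also a double obstacle problem for an M-matrix, so policy iteration \cite{BMZ} and pivoting \cite{Chan,PH} are available for it.

For $K\ge2$ the sup-player learns about the type from the fact that the opponent has not yet stopped. His belief is an additional, continuous state variable, and hitting times no longer suffice. Gr\"un \cite{Grun} characterized the value of such games for diffusions by a variational inequality with a convexity constraint. Gensbittel \& Gr\"un \cite{GG} treated privately observed finite chains. De Angelis, Merkulov \& Palczewski \cite{DMP} proved the existence of a saddle point in great generality. Equilibria have been constructed in particular diffusion models \cite{DE,DEG}, and the value can be approximated by discretization \cite{BFR}. We know of no earlier algorithm that solves such games exactly on an arbitrary finite chain.

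We give one under the following assumption. A function $u$ is called $\beta$-excessive if $\Q u-\beta u\le0$.
\begin{equation}\tag{O}\label{O}
\text{For } 1\le k<K:\qquad \phi_k-\psi_k\ \ge\ \phi_{k+1}-\psi_{k+1},\qquad \phi_k-\phi_{k+1}\ \text{is $\beta$-excessive.}
\end{equation}
Nothing is assumed about the chain or about the signs of the payoffs. Condition \eqref{O} is empty for $K=1$. It holds when the inf-player pays a private fee for stopping, and when a game of \cite{Le} is played against an inf-player who is present only with some probability (Section \ref{sec:ex}).

Our main result, Theorem \ref{main}, states that under \eqref{O} the value and a NE are obtained exactly from at most
\[
K(2n+1)
\]
linear systems of size $n$. The algorithm takes $O(Kn^3)$ arithmetic operations, and polynomial time on rational data. For $K=1$ it returns two hitting times, so it contains Le's theorem with $2n+1$ in place of $n^2$. A linear count in that case is what pivoting methods lead one to expect (compare \cite{PH}); the contribution of this paper is the case $K\ge2$. We do not treat private information on both sides, or a generator that depends on the type.

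The algorithm works as follows. Under \eqref{O} the types can be made to leave the game in the order $K,K-1,\dots,1$. The belief is then described by one number, the probability mass $m\in[0,1]$ of the types that remain. We let $m$ grow from $0$ to $1$ and follow the derivative of the value with respect to $m$. This derivative is piecewise constant, and on each piece it solves a linear system attached to two stopping regions. A monotonicity property allows each state to change region only a bounded number of times per type. In the resulting equilibrium, the inf-player follows the running minimum of a threshold function $b(X_t)$. The sup-player keeps a finite memory, and stops either at once or at a constant rate during a sojourn.

Several ingredients are borrowed. Randomized stopping times are described by monotone processes, as in \cite{TV,DMP}. The strategy of the uninformed player is read from supporting lines of the value, an idea from repeated games \cite{AM,DM}. Exit in the order of types is familiar from wars of attrition \cite{FT}, and strategies driven by a running extremum appear in \cite{BEK,DEG}. The ratio tests in the algorithm are those of parametric pivoting.

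Section \ref{sec:set} rewrites the payoff in terms of the remaining mass. Section \ref{sec:alg} describes the algorithm, proves the main theorem and shows what fails without \eqref{O}. Section \ref{sec:ex} gives examples.

\section{Settings and frequently used results}\label{sec:set}

A randomized stopping time is a jointly measurable function of the path of $X$ and of a uniform variable $U$ which, for each value of $U$, is a stopping time of the natural filtration of $X$. The two players use their own variables, independent of each other and of $X$. Since the payoff is an average over these variables, a strategy only needs to be tested against non-randomized replies. We write $h(A)$ for the hitting time of $A\subset E$.

Put
\[
\rho(x):=\beta-Q(x,x),\qquad P(x,y):=\frac{Q(x,y)}{\rho(x)}\quad(y\ne x),\qquad P(x,x):=0 .
\]
The matrix $P$ is nonnegative, its row sums are less than $1$, and $\Q u-\beta u=\rho\,(Pu-u)$.

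\begin{lemma}\label{max}
Let $B\subset E$. If $u\ge0$ on $B$ and $u\ge Pu$ outside $B$, then $u\ge0$. In particular, a system that prescribes $u$ on $B$ and $u-Pu$ outside $B$ has exactly one solution.
\end{lemma}
\begin{proof}
A negative minimum would be attained at some $x\notin B$, where $u(x)\ge u(x)\sum_yP(x,y)>u(x)$. Applying the first statement to $\pm u$ shows that the homogeneous system has only the zero solution.
\end{proof}

Define
\[
g_k:=\phi_k-\psi_k,\qquad f_k:=\phi_k-P\phi_k,\qquad \bar\phi:=\sum_kp_k\phi_k .
\]
Condition \eqref{O}, which is in force until Subsection \ref{sub:sharp}, reads
\begin{equation}\label{order}
g_1\ge\dots\ge g_K\ge0,\qquad f_1\ge\dots\ge f_K .
\end{equation}
Let $c_0:=0$ and $c_k:=p_1+\dots+p_k$. We identify type $k$ with the interval $(c_{k-1},c_k]$, and write $k(s)=k$ for $s$ in that interval. For $m\in[0,1]$, set
\[
G(x,m):=\int_0^mg_{k(s)}(x)\,ds,\qquad F(x,m):=\int_0^mf_{k(s)}(x)\,ds .
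\]
By \eqref{order}, both functions are concave in $m$, and $G$ is nondecreasing in $m$. Matrices always act on the variable $x$.

Given a strategy $\gamma$ of the inf-player, the mass of type $k$ that has not stopped before $t$, and the total such mass, are
\[
\xi^k_t:=p_k\,\mathbb P(\gamma_k\ge t\mid X),\qquad \xi_t:=\sum_k\xi_t^k .
\]
We call $\gamma$ \emph{ordered} if $\xi_t^k$ is always the length of $(c_{k-1},c_k]\cap(0,\xi_t]$. Finally, let
\begin{equation}\label{J}
J_x(\tau,\xi):=\E_x\Big[\int_0^\tau e^{-\beta t}\rho(X_t)F(X_t,\xi_t)\,dt+e^{-\beta\tau}G(X_\tau,\xi_\tau)\Big].
\end{equation}

\begin{lemma}\label{saving}
For all strategies, $R_x(\tau,\gamma)\ge\bar\phi(x)-J_x(\tau,\xi)$. Equality holds if $\gamma$ is ordered.
\end{lemma}
\begin{proof}
Write $\psi_k=\phi_k-g_k$ and apply Dynkin's formula to $\phi_k$ at $\tau\wedge\gamma_k$. This gives
\[
R_x^k(\tau,\gamma_k)=\phi_k(x)-\E_x\Big[\int_0^\tau e^{-\beta t}(\rho f_k)(X_t)\one_{t\le\gamma_k}\,dt+e^{-\beta\tau}g_k(X_\tau)\one_{\tau\le\gamma_k}\Big].
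\]
Multiply by $p_k$ and average over the randomization of the inf-player. The indicators, multiplied by $p_k$, become $\xi^k_t$ and $\xi^k_\tau$. Now let $0\le\mu_k\le p_k$ and $\sum_k\mu_k=m$. By \eqref{order},
\[
\sum_k\mu_kf_k\le F(\cdot,m),\qquad \sum_k\mu_kg_k\le G(\cdot,m),
\]
with equality when the mass $m$ fills the types in the order $1,2,\dots$. Summing over $k$ proves the lemma.
\end{proof}

\section{The algorithm}\label{sec:alg}

The quantity $J_x$ measures what the inf-player saves in comparison with paying $\bar\phi(x)$. Dynamic programming suggests that the equilibrium saving $Z(x,m)$, when the remaining mass is $m$, solves
\[
Z(x,m)=\max_{0\le m'\le m}\ \min\big\{G(x,m'),\ F(x,m')+PZ(x,m')\big\}.
\]
This equation serves only as a guide. We construct a function $Z$ and then verify the equilibrium directly.

\subsection{The forward sweep}

The algorithm keeps a level $m$, a current type $k$, two disjoint sets $D,S\subset E$, and two vectors $z,\Delta\in\R^E$. The set $D$ is the stopping region of the sup-player, and $S$ is that of the inf-player. The vector $z$ will be the slope of $Z$, and $\Delta$ the difference between the two terms of the minimum above. Initially
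\[
m=0,\qquad k=1,\qquad D=E,\qquad S=\emptyset,\qquad z=g_1,\qquad\Delta=0 .
\]

\medskip\noindent\textbf{Step 1 (solve).} Solve the linear system
\begin{equation}\label{system}
y=g_k\ \text{on }D,\qquad y=0\ \text{on }S,\qquad y=f_k+Py\ \text{outside }D\cup S .
\end{equation}
If $y\ge0$, set $z:=y$ and go to Step 2. Otherwise let
\[
t:=\min\Big\{\frac{z(x)}{z(x)-y(x)}:\ y(x)<0\Big\},
\]
add one minimizing state to $S$, replace $z$ by $z+t(y-z)$, and repeat Step 1.

\medskip\noindent\textbf{Step 2 (switch).} Let $\sigma:=f_k+Pz-g_k$. Look for a state $x$ with $\Delta(x)=0$ such that
\[
x\in D\ \text{and}\ \sigma(x)<0,\qquad\text{or}\qquad x\notin D\ \text{and}\ \sigma(x)>0 .
\]
If there is one, remove it from $D$ in the first case or add it to $D$ in the second, and go to Step 1. We call this a \emph{switch}. If there is none, go to Step 3.

\medskip\noindent\textbf{Step 3 (advance).} Let $\ell$ be the smallest of $c_k-m$ and of the numbers $-\Delta(x)/\sigma(x)$ over the states with $\Delta(x)\sigma(x)<0$. Record the interval $[m,m+\ell]$ together with $(z,D,S)$. Replace $m$ by $m+\ell$ and $\Delta$ by $\Delta+\ell\sigma$. If $m=1$, stop. If $m=c_k<1$, increase $k$ by one and go to Step 1. Otherwise go to Step 2.

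\begin{lemma}\label{inv}
The steps are well defined, $z$ never increases, and $S$ never decreases. The sets $D$ and $S$ remain disjoint, and at all times:
\begin{enumerate}
\item[(i)] $z\ge0$, and $z=0$ on $S$;
\item[(ii)] $z\ge g_k$ on $D$, and $z\ge f_k+Pz$ outside $D$;
\item[(iii)] $\Delta\ge0$ on $D$, and $\Delta\le0$ outside $D$.
\end{enumerate}
Moreover, $\Delta$ satisfies (iii) throughout each recorded interval when it is interpolated linearly.
\end{lemma}
\begin{proof}
The three properties hold initially. We check that each step preserves them.

In Step 1, the vector $z-y$ is nonnegative on $D\cup S$ and satisfies $z-y\ge P(z-y)$ elsewhere. Hence $y\le z$ by Lemma \ref{max}. The vector $y$ satisfies (ii): outside $S$ this is \eqref{system}, and on $S$ we have $f_k+Py\le f_k+Pz\le0=y$. Therefore every point of the segment from $z$ to $y$ satisfies (ii). If $y$ has a negative coordinate, the choice of $t\in[0,1)$ keeps $z$ nonnegative and makes it vanish at the state added to $S$. That state is not in $D\cup S$, because $y\ge0$ there.

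On entering Step 2, $z$ solves \eqref{system}. On $S$ we have $\sigma\le-g_k\le0$, so no state of $S$ is added to $D$. A state removed from $D$ satisfies $z=g_k>f_k+Pz$. A state added to $D$ satisfies $z=f_k+Pz>g_k$. So (ii) persists. So does (iii), because $\Delta$ vanishes at the switched state.

On entering Step 3 no switch is available. Thus, among the states with $\Delta=0$, we have $\sigma\ge0$ on $D$ and $\sigma\le0$ outside $D$. The number $\ell$ is positive, and it is chosen so that no other coordinate of $\Delta$ crosses zero. This gives (iii) along the whole interval. Finally, increasing $k$ preserves (ii), by \eqref{order}.
\end{proof}

\begin{proposition}\label{count}
The algorithm stops after solving at most $K(2n+1)$ linear systems. The number $N$ of recorded intervals is at most $1+(K-1)(2n+1)$.
\end{proposition}
\begin{proof}
Fix $k$. When a state $x$ leaves $D$ we have $z(x)=g_k(x)$, while entering $D$ requires $z(x)>g_k(x)$. Since $z$ never increases, a state that has left $D$ cannot return as long as $k$ is the current type. There are therefore at most $2n$ switches per type. For $k=1$ we have $z\le g_1$ from the start, so there are at most $n$.

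Each execution of Step 1 follows the start of a type, a switch, or an addition to $S$. The number of executions is thus at most
\[
K+\big(n+2n(K-1)\big)+n=K(2n+1).
\]
If Step 3 ends with $m<c_k$, some $\Delta(x)$ has just reached zero. Either it came from above, and then $x\in D$ and $\sigma(x)<0$, or it came from below, and then $x\notin D$ and $\sigma(x)>0$. In both cases Step 2 makes a switch. So each type produces at most $2n+1$ intervals. The first type produces only one, because $\Delta=0$ when Step 3 is first entered.
\end{proof}

Denote the recorded intervals by $I_i=[m_{i-1},m_i]$, where $0=m_0<\dots<m_N=1$, and the recorded triples by $(z_i,D_i,S_i)$. Let $Z(x,\cdot)$ be the continuous function with $Z(x,0)=0$ and slope $z_i(x)$ on $I_i$. Put
\[
C:=F+PZ,\qquad H:=\min\{G,C\}.
\]
The sets $S_i$ increase with $i$. We define the \emph{threshold} $b(x)$ of a state by
\[
j(x):=\#\{i:\ x\notin S_i\},\qquad b(x):=m_{j(x)} ,
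\]
so that $x\in S_i$ exactly when $i>j(x)$.

\begin{proposition}\label{struct}
Fix $x\in E$.
\begin{enumerate}
\item[(i)] On $I_i$, we have $H(x,\cdot)=G(x,\cdot)$ if $x\in D_i$, and $H(x,\cdot)=C(x,\cdot)$ otherwise. In particular $H(x,\cdot)$ is affine on $I_i$.
\item[(ii)] Its slope $H'_i(x)$ on $I_i$ equals $z_i(x)\ge0$ if $i\le j(x)$, and is nonpositive if $i>j(x)$.
\item[(iii)] $Z(x,m)=H(x,m\wedge b(x))$ for all $m\in[0,1]$.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $C-G$ vanishes at $0$, and its slope on $I_i$ is the vector $\sigma$ used in Step 3. Hence it is the linear interpolation of $\Delta$, and (i) follows from Lemma \ref{inv}.

Let $k$ be the type that was current for $I_i$. By (i), $H'_i=g_k$ on $D_i$ and $H'_i=f_k+Pz_i$ elsewhere. Outside $S_i$ this equals $z_i$, by \eqref{system}. On $S_i$ it is at most $z_i=0$, by Lemma \ref{inv}. This proves (ii).

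The two sides of (iii) vanish at $0$. They have the same slopes up to $b(x)$, and both are constant afterwards.
\end{proof}

\subsection{The strategy of the inf-player}

Type $k$ draws a number $s$ uniformly from $(c_{k-1},c_k]$ and stops at
\begin{equation}\label{gammastar}
\gamma_k^*:=h(\{b<s\}).
\end{equation}

\begin{proposition}\label{upper}
For every strategy $\tau$ and every $x$, we have $R_x(\tau,\gamma^*)\le\bar\phi(x)-Z(x,1)$.
\end{proposition}
\begin{proof}
We may assume that $\tau$ is not randomized. Let $M_t:=\min_{r\le t}b(X_r)$, and put $M_{0-}:=1$. The number $s$ has not stopped before $t$ exactly when $s\le M_{t-}$. So $\gamma^*$ is ordered, and its remaining mass is $\xi_t=M_{t-}$. By Lemma \ref{saving}, it suffices to show that $J_x(\tau,\xi)\ge Z(x,1)$.

The pair $(X,M)$ is a finite Markov chain. Its states $(x',m)$ satisfy $m\le b(x')$, and it jumps from $(x',m)$ to $(y,m\wedge b(y))$ at rate $Q(x',y)$. By Proposition \ref{struct}(iii), we have $Z(y,m\wedge b(y))=Z(y,m)$, and $Z=H$ at every state of this chain. The bounded process
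\[
\int_0^te^{-\beta r}\rho(X_r)F(X_r,M_r)\,dr+e^{-\beta t}Z(X_t,M_t)
\]
therefore has drift
\[
e^{-\beta t}\rho(X_t)\,(F+PZ-Z)(X_t,M_t)=e^{-\beta t}\rho(X_t)\,(C-H)(X_t,M_t)\ge0 .
\]
It is a submartingale, and it starts at $Z(x,b(x))=Z(x,1)$. On $\{\tau<\infty\}$, since $G$ is nondecreasing in $m$,
\[
Z(X_\tau,M_\tau)=H(X_\tau,M_\tau)\le G(X_\tau,M_\tau)\le G(X_\tau,\xi_\tau).
\]
Also $M_r=\xi_r$ for almost every $r$. Optional sampling at $\tau$ gives the claim.
\end{proof}

\subsection{The strategy of the sup-player}

The sup-player cannot observe the remaining mass of a deviating opponent. We therefore look for bounds that hold for all values of $m$ at once.

If $A(x,\cdot)$ is affine on $I_i$, let $A^{[i]}(x,\cdot)$ be its affine extension from $I_i$ to $[0,1]$. By concavity of $F$ and $G$, and because $z_i\ge0$,
\begin{equation}\label{tangent}
G^{[i]}\ge G,\qquad C^{[i]}=F^{[i]}+PZ^{[i]}\ge F+PZ^{[i]},\qquad Z^{[i]}\ \text{is nondecreasing in }m .
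\end{equation}

We call the indices $i\in\{1,\dots,N\}$ \emph{regimes}. To each pair $(x,i)$ we attach a number $\alpha(x,i)\in[0,1]$ and a probability $\pi_{x,i}$ on regimes. Write $j=j(x)$. When $1\le j<N$, Proposition \ref{struct}(ii) allows us to choose $a=a(x)\in[0,1]$ with
\begin{equation}\label{a}
aH'_j(x)+(1-a)H'_{j+1}(x)=0 .
\end{equation}
With $\delta_l$ denoting the unit mass at $l$, the definitions are:
\[
\begin{array}{c|l|c|c}
\text{case}&\text{condition}&\alpha(x,i)&\pi_{x,i}\\\hline
1&i\le j,\ \ x\in D_i&1&\delta_i\\
2&i\le j,\ \ x\notin D_i&0&\delta_i\\
3&i>j=0&0&\delta_1\\
4&i>j\ge1,\ \ x\in D_j&a&\delta_{j+1}\\
5&i>j\ge1,\ \ x\notin D_j&0&a\delta_j+(1-a)\delta_{j+1}
\end{array}
\]

\begin{lemma}\label{key}
For all $x$, $i$ and $m\in[0,1]$, with $\alpha=\alpha(x,i)$,
\begin{equation}\label{star}
Z^{[i]}(x,m)\ \ge\ \alpha\,G(x,m)+(1-\alpha)\Big(F(x,m)+\sum_l\pi_{x,i}(l)\,PZ^{[l]}(x,m)\Big).
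\end{equation}
\end{lemma}
\begin{proof}
We use Proposition \ref{struct} throughout. In cases 1 and 2, $Z(x,\cdot)=H(x,\cdot)$ on $I_i$. Hence $Z^{[i]}(x,\cdot)$ equals $G^{[i]}(x,\cdot)$ in case 1 and $C^{[i]}(x,\cdot)$ in case 2.

In case 3, $x$ belongs to $S_1$, hence not to $D_1$. Thus $Z^{[i]}(x,m)=0\ge mH'_1(x)=C^{[1]}(x,m)$.

In cases 4 and 5, $Z^{[i]}(x,\cdot)$ is the constant $H(x,m_j)$. Both $H^{[j]}(x,\cdot)$ and $H^{[j+1]}(x,\cdot)$ take this value at $m_j$. By \eqref{a},
\[
Z^{[i]}(x,\cdot)=aH^{[j]}(x,\cdot)+(1-a)H^{[j+1]}(x,\cdot).
\]
Here $H^{[j+1]}(x,\cdot)=C^{[j+1]}(x,\cdot)$, because $x\in S_{j+1}$. The function $H^{[j]}(x,\cdot)$ is $G^{[j]}(x,\cdot)$ in case 4 and $C^{[j]}(x,\cdot)$ in case 5.

In every case, \eqref{star} now follows from \eqref{tangent}.
\end{proof}

The strategy $\tau^*$ uses a right-continuous regime process $Y$, with $Y_0=N$. While $(X,Y)=(x,i)$, the sup-player acts as follows.
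\begin{itemize}
\item If $\alpha(x,i)=1$, he stops at once.
\item Otherwise he stops at the rate $\lambda(x,i):=\rho(x)\,\alpha(x,i)/(1-\alpha(x,i))$.
\item When $X$ jumps away from $x$, he draws the new regime from $\pi_{x,i}$, independently of everything else.
\end{itemize}
These rules can be carried out with a private sequence of uniform variables and one exponential variable. So $\tau^*$ is a randomized stopping time.

\begin{proposition}\label{lower}
For every strategy $\gamma$ and every $x$, we have $R_x(\tau^*,\gamma)\ge\bar\phi(x)-Z(x,1)$.
\end{proposition}
\begin{proof}
Write $\tau=\tau^*$, and work in the filtration generated by $X$, $Y$ and the process $\one_{\tau\le t}$. For fixed $m\in[0,1]$, define
\begin{align*}
L(t,m)&:=e^{-\beta t}Z^{[Y_t]}(X_t,m)\one_{\tau>t},\qquad L(\infty,m):=0,\\
A_t^m&:=\int_0^{t\wedge\tau}e^{-\beta r}\rho(X_r)F(X_r,m)\,dr+e^{-\beta\tau}G(X_\tau,m)\one_{\tau\le t}+L(t,m).
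\end{align*}

We first show that the bounded process $A^m$ is a supermartingale. It is constant after $\tau$. Suppose that $t<\tau$ and $(X_t,Y_t)=(x',i)$, so that $\alpha=\alpha(x',i)<1$. If the pair jumps to some $(y,l)$ with $\alpha(y,l)=1$, the game stops, and $A^m$ receives $G(y,m)$ in place of $Z^{[l]}(y,m)$. By \eqref{star}, the former is at most the latter. The drift of $A^m$ is therefore at most $e^{-\beta t}$ times
\[
\rho F+\lambda G+\rho\sum_l\pi_{x',i}(l)\,PZ^{[l]}-(\rho+\lambda)Z^{[i]},
\]
evaluated at $(x',m)$, with $\lambda=\lambda(x',i)$. Since $\lambda=\alpha(\rho+\lambda)$ and $\rho=(1-\alpha)(\rho+\lambda)$, this is nonpositive by \eqref{star}.

We may assume that the $\gamma_k$ are not randomized. Let $\eta_1\le\dots\le\eta_K$ be these stopping times in increasing order, and put $\eta_0:=0$ and $\eta_{K+1}:=\infty$. Let
\[
\mu_l:=\sum_kp_k\one_{\gamma_k>\eta_l}.
\]
Then $1\ge\mu_0\ge\dots\ge\mu_K$, and $\xi_t=\mu_l$ on $(\eta_l,\eta_{l+1}]$, while $\xi_0=1$. Denote by $B$ the random variable inside the expectation in \eqref{J}. We claim that
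\begin{equation}\label{path}
B\le Z^{[N]}(x,1)+\sum_{l=0}^K\big(A^{\mu_l}_{\eta_{l+1}}-A^{\mu_l}_{\eta_l}\big)\qquad\text{a.s.}
\end{equation}
If $\alpha(x,N)=1$, then $\tau=0$ and the sum vanishes. In that case $B=G(x,1)\le Z^{[N]}(x,1)$ by \eqref{star}. Otherwise $\tau>0$ almost surely, and the sum equals
\[
B-L(0,\mu_0)+\sum_{l=1}^K\big(L(\eta_l,\mu_{l-1})-L(\eta_l,\mu_l)\big).
\]
By \eqref{tangent}, $L$ is nondecreasing in its second variable. So the last sum is nonnegative and $L(0,\mu_0)\le Z^{[N]}(x,1)$. This proves \eqref{path}.

Each $\mu_l$ takes finitely many values and is known at time $\eta_l$. By optional sampling, each term of the sum in \eqref{path} has nonpositive expectation. Hence $J_x(\tau,\xi)\le Z^{[N]}(x,1)=Z(x,1)$, and Lemma \ref{saving} completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $E$ be finite, $\beta>0$, and $\psi_k\le\phi_k$ for $k=1,\dots,K$. Assume \eqref{O}. Then the algorithm stops after at most $K(2|E|+1)$ linear systems. For every initial state $x$, the pair $(\tau^*,\gamma^*)$ is a NE and
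\[
V(x)=\sum_{k=1}^Kp_k\phi_k(x)-\sum_{i=1}^N(m_i-m_{i-1})\,z_i(x).
\]
If $K=1$, then $V=\phi_1-z_1$ and $(\tau^*,\gamma^*)=(h(D_1),h(S_1))$.
\end{theorem}
\begin{proof}
The count is Proposition \ref{count}. Propositions \ref{upper} and \ref{lower} give
\[
R_x(\tau,\gamma^*)\le\bar\phi(x)-Z(x,1)\le R_x(\tau^*,\gamma)
\]
for all $\tau$ and $\gamma$. Taking $\tau=\tau^*$ and $\gamma=\gamma^*$ identifies the middle term as $R_x(\tau^*,\gamma^*)$. So the pair is a NE, with the stated value.

If $K=1$, then $N=1$ by Proposition \ref{count}. The threshold $b$ is $0$ on $S_1$ and $1$ elsewhere, so $\gamma^*=h(S_1)$. Only cases 1 to 3 of the table occur, so $\tau^*=h(D_1)$.
\end{proof}

\subsection{Auxiliary results and discussion}

\begin{proposition}
Under \eqref{O}, the value and the description of $(\tau^*,\gamma^*)$ can be computed in $O(Kn^3)$ arithmetic operations and comparisons. For rational data they are rational, and they can be computed in polynomial time.
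\end{proposition}
\begin{proof}
The matrix of \eqref{system} is initially the identity, and it is always invertible by Lemma \ref{max}. A switch or an addition to $S$ changes one of its rows, and a change of type changes none. Its inverse can thus be maintained by the Sherman--Morrison formula, and each step costs $O(n^2)$ operations. There are $O(Kn)$ steps by Proposition \ref{count}. The table defining $\tau^*$ has $nN$ entries.

Let the data be rational. The inverses, the vectors $y$ and the vectors $\sigma$ come from linear systems formed from the input, so they have polynomial bit length. Step 3 applies to $(m,\Delta)$ an affine map whose coefficients have polynomial bit length. The ratio test of Step 1, with minimizing state $x$, replaces $z$ by
\[
\frac{z(x)\,y-y(x)\,z}{z(x)-y(x)}.
\]
Write $z$ as an integer vector over a common denominator. The replacement acts on these $n+1$ integers as a linear map with integer coefficients of polynomial bit length. In both steps, the bit length grows by at most an additive polynomial amount.
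\end{proof}

\begin{rem}
Let $r_1,\dots,r_K>0$. Replacing $(\psi_k,\phi_k,p_k)$ by $(r_k\psi_k,r_k\phi_k,p_k/r_k)$ and normalizing the prior multiplies $R_x$ by a positive constant. It is therefore enough that \eqref{O} hold after such a rescaling and a relabelling of the types.
\end{rem}

\subsection{Types that are not ordered}\label{sub:sharp}

The next two results show that Theorem \ref{main} does not extend to arbitrary types. The first excludes every exact algorithm that uses finitely many arithmetic operations and comparisons on the data.

\begin{proposition}
There is a game with two states, two types and rational data whose value is $(\sqrt{73}-13)/4$.
\end{proposition}
\begin{proof}
Let $E=\{1,2\}$, let $X$ change state at rate $1$, and take $\beta=1$ and $p_1=p_2=1/2$. Then $\rho=2$ and $P(1,2)=P(2,1)=1/2$. Set
\[
(\psi_k(x),\phi_k(x))=(-5,-2)\ \text{ if }x=k,\qquad (\psi_k(x),\phi_k(x))=(1,1)\ \text{ if }x\ne k .
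\]
Let $a:=(\sqrt{73}-7)/4\in(0,1/2)$, which solves $2a^2+7a=3$, and let $d:=2a-1$. Define $y_k(x):=-2$ if $x=k$, and $y_k(x):=d$ otherwise. Direct substitution gives
\begin{equation}\label{irr}
y_k=a\psi_k+(1-a)Py_k,\qquad y_k\le\phi_k .
\end{equation}

Let the sup-player stop at the constant rate $2a/(1-a)$. By \eqref{irr}, the process
\[
e^{-\tau}\psi_k(X_\tau)\one_{\tau\le t}+e^{-t}y_k(X_t)\one_{\tau>t}
\]
is a bounded martingale, and $R_x^k(\tau,\gamma_k)\ge y_k(x)$ for every $\gamma_k$. So the sup-player guarantees $(d-2)/2$.

For the converse, put $w:=4/(14+d)\in(0,1/2)$. At time $0$ and at each jump, let the type equal to the current state stop with the probability that lowers its share of the remaining mass to $w$. This is possible, since that share was $1/2$ or $1-w$. Let $\mu^k_t$ be the mass of type $k$ that remains after the stops at time $t$. The number $w$ solves
\[
-5w+(1-w)=\tfrac12\big(wd-2(1-w)\big).
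\]
This says that $\sum_k\mu_t^k\psi_k=\sum_k\mu^k_tPy_k$ at $X_t$. By \eqref{irr}, both sums equal $\sum_k\mu_t^ky_k(X_t)$.

Let $W_t$ be the sum of $e^{-t}\sum_k\mu_t^ky_k(X_t)$ and of the discounted payments made by the mass that has stopped up to time $t$. Stops do not change $W$, because $y_k(k)=\phi_k(k)$. Its drift is $2e^{-t}\sum_k\mu^k_t(Py_k-y_k)(X_t)=0$. So $W$ is a bounded martingale with $W_0=(d-2)/2$. Given $X$, stopping at $\tau$ earns at most $W_\tau$, since a tie only replaces $\phi_k$ by $\psi_k$. Hence the value is $(d-2)/2=(\sqrt{73}-13)/4$.
\end{proof}

\begin{proposition}
Without \eqref{O}, and with $K$ part of the input, computing $V(x)$ exactly is \#P-hard. This holds even if $\beta=1$, the payoffs are nonnegative integers, and $\psi_k$ does not depend on $k$.
\end{proposition}
\begin{proof}
We reduce from counting the satisfying assignments of a formula in conjunctive normal form \cite{Val}. Suppose that it has $r$ variables and $c$ clauses. The chain starts at a state $o$ and passes through $r$ layers $\{(i,0),(i,1)\}$, choosing each of the two states of a layer with probability $1/2$. It then visits three states $e_1,e_2,e_3$ in this order. The state $e_3$ is absorbing, and every other state is left at rate $1$. Each jump thus contributes an expected discount factor $1/2$.

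Put $\psi(e_1)=1$, $\psi(e_3)=8$, and $\psi=0$ elsewhere. There is one type for each clause and one extra type, all equally likely. For a clause type, $\phi_k=0$ at the states $(i,v)$ such that giving the value $v$ to variable $i$ satisfies the clause. For the extra type, $\phi_k(e_2)=0$. All other values of $\phi_k$ are $8$.

All payoffs lie in $[0,8]$. Therefore $h(\{\phi_k=0\})$ is a best reply of type $k$ to every $\tau$, path by path. The value is that of the remaining one-player problem. Let $u$ be the number of clauses violated by the random assignment that the chain has selected. The sup-player knows $u$ on reaching $e_1$. Stopping there is worth $(u+1)/(c+1)$, waiting for $e_3$ is worth $2u/(c+1)$, and stopping at any other state earns nothing. Consequently
\[
2^{r+1}(c+1)\,V(o)=\E[\max\{u+1,2u\}]=2\,\E[u]+\mathbb P(u=0).
\]
The mean $\E[u]$ is computed clause by clause, and $2^r\,\mathbb P(u=0)$ is the number of satisfying assignments.
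\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1: a private cancellation fee}

In a game option \cite{Kifer}, the seller may cancel the contract by paying the exercise value $\psi$ plus a fee. Suppose that only the seller knows the fee, so that
\[
\psi_k=\psi,\qquad \phi_k=\psi+d_k,\qquad d_1\ge\dots\ge d_K\ge0 .
\]
Nonnegative constants are $\beta$-excessive. So \eqref{O} holds for every chain and every $\psi$.

\subsection{Example 2: an opponent who may be absent}

Take any game with payoffs $\psi\le\phi$. Suppose that, with some probability in $(0,1)$, the inf-player is unable to stop, and that the sup-player is not told whether this is so. Let type $2$ have the payoffs $(\psi,\phi)$. Let type $1$ have the payoffs $(\psi,L)$, where $L\ge0$ is a constant such that $L\ge\phi$ and $\beta L\ge\beta\phi-\Q\phi$. Then \eqref{O} holds.

For type $1$, never stopping is a best reply to every $\tau$, path by path. We may therefore replace $\gamma_1^*$ by $+\infty$. Theorem \ref{main} then solves the game with a possibly absent opponent through at most $4n+2$ linear systems.

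\subsection{Example 3: a run of the algorithm}

Let $X$ move along $1\to2\to3\to4$ at rate $1$, with $4$ absorbing, and let $\beta=1$. In Example 1, take $\psi=(0,4,0,30)$, fees $d_1=16$ and $d_2=1$, and the prior $(1/4,3/4)$. Then
\[
f_1=(6,\,12,\,-7,\,46),\qquad f_2=\big(-\tfrac32,\ \tfrac92,\ -\tfrac{29}2,\ 31\big).
\]
The algorithm records three intervals:
\[
\begin{array}{c|c|c|c|c}
i&I_i&z_i&D_i&S_i\\\hline
1&[0,1/4]&(49/4,\ 25/2,\ 1,\ 16)&\{4\}&\emptyset\\
2&[1/4,1/2]&(3/4,\ 9/2,\ 0,\ 1)&\{4\}&\{3\}\\
3&[1/2,1]&(0,\ 1,\ 0,\ 1)&\{2,4\}&\{1,3\}
\end{array}
\]
Hence $V(1)=19/4-13/4=3/2$, and the thresholds are $b=(1/2,\,1,\,1/4,\,1)$.

Start the game at state $1$. The type with the high fee never stops. The type with the low fee stops at once with probability $2/3$, and otherwise stops at state $3$. Since $H'_2(1)=3/4$ and $H'_3(1)=-1$, equation \eqref{a} gives $a(1)=4/7$. The sup-player therefore stops at state $2$ with probability $3/7$, and otherwise waits for state $4$. Both players randomize. If the fee were announced before the game, the average value would be $27/16$, so secrecy is worth $3/16$ to the inf-player.

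\end{document}
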